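# The Factor of Two in Converting Strongly Replicable Testers into High Probability Testers is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Gao, Kane, Liu and Ye showed that a strongly ρ-replicable distribution tester with $m$ samples yields a tester with $2m$ samples and error $\exp(-\widetilde\Omega(\rho^{-2}))$. We show that the constant 2 cannot be lowered. We construct a property with a strongly ρ-replicable $m$-sample tester for which, for each fixed $1<c<2$, every tester with $cm$ samples has error at least $\exp(-\rho^{-2\log_2c-o(1)})$. With $m$ samples, its error is at least polynomial in ρ. We also give a conversion that attains the exponent $2\log_2c$ whenever one of the two error probabilities of the given tester is at most $\exp(-\rho^{-2})$. Our example meets this condition, so the trade-off is tight for such testers.

## 1 Introduction

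A distribution tester decides from samples whether an unknown distribution has a given property. Throughout, domains are finite and a property is a nonempty set of distributions.

**Definition 1.1 (Errors of a tester).** *Consider an algorithm that receives independent samples from $\mathbf p$. As an ε-tester for $\mathcal P$, its completeness error is the supremum of its rejection probability over $\mathbf p\in\mathcal P$. Its soundness error is the supremum of its acceptance probability over ε-far $\mathbf p$, meaning those at total variation distance at least ε from every member of $\mathcal P$. Its error is the larger of the two.*

High probability testing asks for very small error [10, 11]. Replicability [12] asks that two runs with a shared seed agree with probability $1-\rho$. For the classical testing problems, the two sample complexities match when the error is $\exp(-\rho^{-2})$. To explain this, Diakonikolas, Gao, Kane, Liu and Ye [9] introduced the case $K=2$ of the following notion, which they call strong replicability.

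**Definition 1.2 ($K$-strong replicability).** *Let $K\ge2$ be an integer. A pool is a multiset of $Km$ domain elements. An $m$-sample algorithm is $K$-strongly ρ-replicable if, for every pool, two runs with a shared seed on independent uniformly random $m$-element subsets of the pool disagree with probability less than ρ.*

Their main theorem turns a 2-strongly ρ-replicable tester with error $1/3$ into a tester with $2m$ samples and error $\exp(-\Omega(\rho^{-2}/(\log(1/\rho)\log m)))$. They show that this error is optimal up to the logarithms, and they treat $m$ and $2m$ as the same budget. For coins or closeness this is harmless, since halving the sample changes the logarithm of the optimal error by only a constant factor. We ask whether the same holds in general:

*How much of the conversion survives with fewer than $2m$ samples?*

### 1.1 Our Contributions

Our main result shows that any constant-factor saving costs a power of $1/\rho$ in the exponent. It applies to all testers, whether or not they come from a black-box conversion. Here $o(1)$ refers to $\rho\to0$.

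**Theorem 1.3.** *Fix an integer $K\ge2$. For every sufficiently small ρ there are $m=\rho^{-2-o(1)}$, $\varepsilon=\rho^{o(1)}$ and a property $\mathcal P$ such that:*

1. *$\mathcal P$ has a $K$-strongly ρ-replicable ε-tester with $m$ samples, completeness error at most $\exp(-\rho^{-2})$ and soundness error at most ρ.*
2. *Fix $c\in[1,K)$, and let ρ be small enough in terms of $c$ and $K$. Every ε-tester for $\mathcal P$ with at most $cm$ samples has error at least $\rho^{O(1)}$ if $c=1$, and at least $\exp(-\rho^{-2\log_Kc-o(1)})$ if $c>1$.*

For example, when $K=2$, a budget of $\sqrt2\,m$ cannot give error below $\exp(-\rho^{-1-o(1)})$. Our second result shows that $2\log_Kc$ is the right exponent for testers of the kind in item 1.

**Theorem 1.4.** *Fix an integer $K\ge2$, $c\in(1,K]$ and $0<t<2\log_Kc$, and let ρ be small enough in terms of these three numbers. Suppose that a property has a $K$-strongly ρ-replicable ε-tester with $m$ samples, one of whose errors is at most $1/3$ and the other at most $\exp(-\rho^{-2})$. Then it has an ε-tester with $\lfloor cm\rfloor$ samples and error at most $\exp(-\rho^{-t})$.*

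The hypothesis covers all testers with one-sided error. We do not know whether it can be dropped. The conversion is statistical, and we make no claim about its running time.

**Table 1:** Worst-case error obtainable from a 2-strongly ρ-replicable $m$-sample tester.

| Samples | Lower bound | Upper bound |
|---|---|---|
| $m$ | $\rho^{O(1)}$ (Theorem 1.3) | $12\rho$ (Remark 4.2) |
| $cm$, $1<c<2$ | $\exp(-\rho^{-2\log_2c-o(1)})$ (Theorem 1.3) | $\exp(-\rho^{-2\log_2c+o(1)})$, if one error is at most $e^{-\rho^{-2}}$ (Theorem 1.4) |
| $2m$ | $\exp(-O(\rho^{-2}))$ [9] | $\exp(-\widetilde\Omega(\rho^{-2}))$ [9] |

The idea of the construction is to hide a bit so that it is revealed only by certain sets of about $2\log_K(1/\rho)$ samples. A sample of size $m$ contains $O(\log(1/\rho))$ such sets, so a sample of size $cm$ contains about $\rho^{-2\log_Kc}$. The difficulty is that a worst-case pool might omit these sets or make them contradict each other. A random hypergraph prevents the omission. Consistency checks, which reveal nothing about the bit, detect the contradictions.

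### 1.2 Related Work

**Replicability and confidence.** The closest work is [9]. Its optimality examples bound the error attainable with $O(m)$ samples, and do not distinguish $m$ from $2m$. Replicable testers for specific properties appear in [1, 8, 16], and high probability testers in [10, 11]. Banihashem et al. [3] lower the failure probability of a replicable algorithm by combining it with a non-replicable algorithm whose failure probability is already small.

**Techniques.** Sharing a secret additively along each edge of a hypergraph is due to Benaloh and Leichter [5]. Checking rows against columns comes from verifiable secret sharing [4], and locally testable codes that hide their message were studied in [13]. Our hypergraph is a quantitative form of a random Turán system [18].

In the upper bound, Lemma 4.1 adapts the coordinate-fixing argument of [9]. Proposition 4.3 is a statement about small influential coalitions, in the tradition of [14, 15]. Its proof uses hypercontractivity at large exponents [2] and the duality between such inequalities and entropy inequalities [7].

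**Outline.** Section 2 collects standard facts. Section 3 proves Theorem 1.3, and Section 4 proves Theorem 1.4. Section A proves a two-point inequality used in Section 4.

## 2 Preliminaries

A *bag* is a finite multiset. We identify $\{0,1\}^n$ with the subsets of $[n]$ and write $\mu_p$ for the product measure of density $p$. For a tuple $R$, the bag of entries indexed by $x$ is $R_x$. Implicit constants may depend on the parameters that a statement calls fixed. Besides Chernoff bounds, we use the following facts.

**Fact 1 (Bounded differences [6]).** *If changing one of $n$ independent variables changes $Z$ by at most $d$, then $\mathrm{Var}\,Z\le nd^2$ and $\Pr[|Z-\mathbb EZ|\ge u]\le2e^{-2u^2/(nd^2)}$.*

**Fact 2 (Self-bounding functions [6, Theorem 6.12]).** *Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$-th. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $\Pr[Z\le\mathbb EZ-u]\le e^{-u^2/(2\mathbb EZ)}$.*

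**Fact 3 (Reverse hypercontractivity [17, Corollary 1.9 and Theorem 1.14]).** *Let $R\sim\mathbf p^{\otimes n}$. Obtain $R'$ by independently keeping each entry with probability $\gamma<1$ and resampling it otherwise. Then $\Pr[R\in A,R'\in B]\ge(\Pr[R\in A]\Pr[R\in B])^{1/(1-\sqrt\gamma)}$.*

**Fact 4 (Relative entropy [6, Chapter 4]).** *For probability measures $\nu,\mu$ and $u\ge0$, we have $\mathbb E_\nu\ln u\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu u$. For an event $B$, we have $\nu(B)\ln(1/\mu(B))\le\mathrm{KL}(\nu\|\mu)+\ln2$. If $\mu$ is a product measure on $\{0,1\}^n$, then $2\sum_i(\nu(x_i=1)-\mu(x_i=1))^2\le\mathrm{KL}(\nu\|\mu)$.*

## 3 Proof of the Main Theorem

Let $k$ be the least positive integer with $K^{k^2-k^{3/2}}\ge\rho^{-2}$. Then $k^2=(2+o(1))\log_K(1/\rho)$, and we may assume that $k$ is large. Set

$$\eta=k^{-2},\qquad b=k^6,\qquad n=K^{3k},\qquad \gamma=\frac{1-\eta}K,\qquad h=(1-\eta)Kb,$$

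$$\theta_0=b^2K^{-k},\qquad \theta=(1-6/k)\theta_0,\qquad N=\lceil2\theta^{-k}\ln(1/\rho)\rceil,\qquad m=2Nkb,$$

$$\tau=\frac{\theta^2}{200k^2},\qquad W=12Kb,\qquad \varepsilon=\frac{\tau}{2W}.$$

Since $N=K^{k^2-O(k\log k)}$, we have $m=\rho^{-2-o(1)}$ and

$$N\ge\rho^{-2}K^{k^{3/2}/2}.\tag{1}$$

Also $\varepsilon=K^{-O(k)}=\rho^{o(1)}$. Call a probability *negligible* if it is at most $\exp(-NK^{-O(k)})$. A sum of $\mathrm{poly}(N)$ negligible terms is negligible, and by (1) it is at most $\exp(-\rho^{-2})$.

### 3.1 Hiding a bit

We need a sparse hypergraph in which no set of $h$ vertices is much poorer in edges than a random one.

**Lemma 3.1.** *There is a $k$-uniform hypergraph $H$ on $[n]$ with $|H|\le(1+1/k)\theta_0(n/b)^k$ and the following property. For every $U\subseteq[n]$ of size $h$, a random subset of $U$ that keeps each vertex independently with probability γ contains an edge with probability at least θ.*

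*Proof.* Include each $k$-set independently with probability $\pi=\theta_0k!/b^k$. By Markov's inequality, the size bound holds with probability at least $1/(k+1)$.

Fix $U$, and let $\Phi=\Phi(H)$ be the probability that its random subset contains an edge. The size $Y$ of that subset has mean $(1-\eta)^2b$ and variance at most $b$. By Chebyshev's inequality, $Y\ge(1-3\eta)b+k$ with probability at least $1-1/k$. In that case $\pi\binom Yk\ge(1-3/k)\theta_0$. Hence

$$\mathbb E_H\Phi\ge(1-1/k)\bigl(1-e^{-(1-3/k)\theta_0}\bigr)\ge(1-5/k)\theta_0.$$

Deleting an edge lowers Φ by the probability that it is the only edge in the subset. Each such decrement is at most $\gamma^k$, and their sum is at most Φ. So Fact 2 applies to $\Phi/\gamma^k$ and gives

$$\Pr_H[\Phi<\theta]\le\exp\Bigl(-\frac{\mathbb E_H\Phi}{2k^2\gamma^k}\Bigr)\le e^{-k^{10}/4}.$$

A union bound over the at most $n^h=e^{O(k^7)}$ sets $U$ finishes the proof. □

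**The code.** Let $V$ be the space of vectors $v\in\mathbb F_2^{[N]\times[k]}$ for which $\sum_jv_{g,j}$ does not depend on $g$. This common sum is the *parity* of $v$. A *codeword* is a square matrix, indexed on both sides by $[N]\times[k]$, whose rows and columns all lie in $V$.

We call the $2Nk$ rows and columns *lines*. They form $N$ row *groups* and $N$ column groups of $k$ lines each. A row group and a column group meet in a $k\times k$ tile, and the sum of that tile equals the total parity of either group. Thus all $2N$ groups of a codeword have the same total parity, which we call its *secret*.

**The distributions.** A *table* $y$ for a codeword assigns a share $y_{\ell,e,v}\in V$ to each line ℓ, edge $e\in H$ and vertex $v\in e$, in such a way that $\sum_{v\in e}y_{\ell,e,v}$ is line ℓ of the codeword. The tables of all codewords form a vector space, on which the secret is a linear function.

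An element of the domain $\mathcal X$ consists of a line ℓ, a *position* $v\in[n]$, a *label* in $V^{\{e\in H:\,v\in e\}}$, and a bit saying whether the element is *marked*. The distribution $\mathbf p_y$ picks $(\ell,v)$ uniformly, attaches the label $(y_{\ell,e,v})_{e\ni v}$, and leaves the element unmarked.

A bag *opens* a line if the positions of its elements on that line include an edge of $H$. The *value* of an open line is the sum of the $k$ shares that these elements carry for that edge. If there are several choices of edge or elements, we use a fixed rule that depends only on the positions and labels seen on the line. A group is open if all its lines are open.

**Lemma 3.2.** *Fix $c\in[1,K)$, and let $y$ be a uniformly random table. For small enough ρ, every algorithm that guesses the secret from $\lfloor cm\rfloor$ samples of $\mathbf p_y$ errs with probability at least $\exp(-O(c^{k^2}\ln(1/\rho)))$.*

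*Proof.* The sampled pairs $(\ell,v)$ are independent of $y$. Condition on them, and suppose that no group is open. Choose an unopened line in every group. Let $u,u'\in V$ be the indicator vectors of the chosen rows and the chosen columns. The codeword $u\otimes u'$ has secret 1 and vanishes on every open line.

On an unopened line, every edge has an unsampled vertex. Give that vertex the whole line as its share, and set all other shares to zero. The result is a table with secret 1 whose labels vanish at all sampled pairs. Adding it to $y$ flips the secret and preserves the sample. So the algorithm errs with conditional probability $1/2$.

It remains to bound from below the probability that no group is open. First draw a Poisson number of samples with mean $(1+\eta)cm$. The pairs $(\ell,v)$ then appear independently, each with probability at most $(1+\eta)cb/n$. The groups are therefore open independently, each with probability at most

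$$\Bigl(|H|\bigl((1+\eta)cb/n\bigr)^k\Bigr)^k\le x:=e^2\theta_0^kc^{k^2}.$$

Since $c<K$, we have $x\le1/2$. So no group is open with probability at least $e^{-4Nx}$, where $Nx=O(c^{k^2}\ln(1/\rho))$.

The Poisson number is below $cm$ with negligible probability. This probability is $o(e^{-4Nx})$, because $x\le e^{-\Omega(k^2)}$. Discarding samples cannot open a group, so the same bound holds, up to a factor of 2, for $\lfloor cm\rfloor$ samples. □

### 3.2 The strongly replicable tester

Given a bag, call a line *flagged* if it carries at most $\gamma h+1$ elements, or carries two elements with the same position. A row and a column *conflict* if both are open and their values differ in their common entry. Two groups conflict if some pair of their lines does. A *certificate* is an open row group whose values have total parity 0 and which conflicts with at most $\theta N/8$ column groups.

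Let ψ equal 1 on $[0,0.7\tau]$, equal 0 on $[0.8\tau,\infty)$, and be linear in between.

> **Algorithm 1** (input: a bag $S$ of $m$ samples)
>
> 1. Draw $j\sim\mathrm{Bin}(Km,\gamma)$ and keep a uniformly random sub-bag of size $\min(j,m)$.
> 2. On the kept bag, compute
> $$Z=W\,\frac{\#\text{marked elements}}{\gamma Km}+\frac{\#\text{flagged lines}}{2Nk}+\frac{\#\text{conflicting pairs of lines}}{(Nk)^2}.$$
> 3. Set $\varphi=\psi(Z)$ if the kept bag has a certificate, and $\varphi=0$ otherwise.
> 4. Draw a uniform threshold in $[0,1]$, and reject if it is below φ.

Suppose that $S$ is a random $m$-subset of a pool $R$. The event $j>m$ has negligible probability. We may therefore analyze the *ideal experiment*, in which each element of $R$ is kept independently with probability γ. In this experiment, different lines behave independently.

Let $D(R)=\mathbb EZ$ in the ideal experiment. Adding or removing one element changes $Z$ by $O(1/N)$, so Fact 1 gives

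$$\mathrm{Var}\,Z=O(k^7/N),\qquad \Pr[|Z-D(R)|>\tau/10]\text{ is negligible.}\tag{2}$$

Call a line *rich* if $R$ has at least $h$ distinct positions on it, and call a group rich if all its lines are rich. By Lemma 3.1, a rich line is open with probability at least θ. We can generate the outcome of a rich line ℓ in two independent steps: draw $\xi_\ell$ from the law of its value conditioned on being open, and then decide whether it is open.

For a rich group $B$, let $\sigma_B$ be the total parity of the $\xi_\ell$ with $\ell\in B$. For $\sigma\in\{0,1\}$, define

$$\alpha_\sigma(R)=\frac1N\sum_{\text{rich row groups }B}\Pr[\sigma_B=\sigma],$$

and define $\beta_\sigma(R)$ in the same way for column groups.

**Lemma 3.3.** *The following hold in the ideal experiment, for every pool $R$.*

*(a) If $\beta_1(R)\ge1/4$, then a certificate exists with negligible probability.*

*(b) If $D(R)\le2\tau$ and $\beta_1(R)\le0.9$, then a certificate exists with probability at least $1-\rho^{3/2}$.*

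*Proof.* If the vectors assigned to a row group and a column group have different total parities, then they disagree somewhere in the common tile. Both parts rest on this observation.

(a) Condition on an open row group and its values, of total parity 0. A rich column group $g$ conflicts with it with probability at least $\theta\Pr[\sigma_g=1]$, independently over $g$. The expected number of conflicting groups is thus at least $\theta N/4$. By a Chernoff bound, the number is at most $\theta N/8$ with probability at most $e^{-\theta N/32}$. Take a union bound over the row groups.

(b) A line that is not rich has either a repeated position in $R$ or fewer than $h$ elements in $R$. It is flagged with probability at least $\gamma^2$ in the first case, and at least $1/2$ in the second. Hence at most $4Nk\tau/\gamma^2\le N/100$ lines are not rich, and

$$\alpha_0+\alpha_1\ge0.99,\qquad\beta_0+\beta_1\ge0.99.$$

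The expected number of conflicting pairs of lines is at most $2\tau(Nk)^2=\theta^2N^2/100$. A disagreement between two of the $\xi_\ell$ becomes a conflict with probability at least $\theta^2$. Therefore

$$\alpha_0\beta_1+\alpha_1\beta_0\le0.01.$$

This forces $\min(\beta_0,\beta_1)<0.011$. Since $\beta_0\ge0.09$, we get $\beta_1<0.011$. It follows that $\beta_0>0.97$, then $\alpha_1<0.011$, and then $\alpha_0>0.97$.

For a rich row group $B$, let $\kappa_B$ be the expected number of conflicting pairs involving $B$ if it were open with values $(\xi_\ell)_{\ell\in B}$. The expectation is over the column outcomes only. Each rich row is open with probability at least θ, so $\sum_B\mathbb E\kappa_B\le\theta N^2/100$. By Markov's inequality,

$$\sum_B\Pr[\sigma_B=0,\ \kappa_B\le\theta N/16]\ge0.97N-0.16N\ge0.8N.$$

Each rich group is open with probability at least $\theta^k$, independently of the $\xi_\ell$. So, except with probability $e^{-0.8N\theta^k}\le\rho^{1.6}$, some open rich row group has $\sigma_B=0$ and $\kappa_B\le\theta N/16$. The first such group is determined by the rows alone. By a Chernoff bound over the column groups, it fails to be a certificate with probability at most $e^{-\theta N/48}$. □

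**Proposition 3.4.** *Algorithm 1 is $K$-strongly ρ-replicable.*

*Proof.* Fix a pool $R$. We find a constant $\varphi_R$ with $\mathbb E|\varphi-\varphi_R|=o(\rho)$, uniformly in $R$.

If $\beta_1(R)\ge1/4$ or $D(R)>2\tau$, take $\varphi_R=0$ and apply Lemma 3.3(a) or (2). Otherwise take $\varphi_R=\psi(D(R))$. By Lemma 3.3(b), (2) and (1), in the ideal experiment

$$\mathbb E|\varphi-\varphi_R|\le\rho^{3/2}+\frac{10}\tau\sqrt{\mathrm{Var}\,Z}=o(\rho).$$

Passing to the real experiment adds a negligible term. Two runs with scores $\varphi,\varphi'$ and a shared threshold disagree with probability $\mathbb E|\varphi-\varphi'|\le2\mathbb E|\varphi-\varphi_R|<\rho$. □

### 3.3 The property

*Proof of Theorem 1.3.* For a distribution $\mathbf p$, draw $R\sim\mathbf p^{\otimes Km}$ and set $D(\mathbf p)=\mathbb ED(R)$ and $\beta(\mathbf p)=\mathbb E\beta_1(R)$. Define

$$\mathcal P=\{\mathbf p: D(\mathbf p)\ge\tau\ \text{ or }\ \beta(\mathbf p)\ge1/2\}.$$

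We have $D(\mathbf p)=W\,\mathbf p(\text{marked})+D_0(\mathbf p)$, where $D_0$ is the expectation of the last two terms of $Z$ and does not depend on the marks.

Replacing one element of $R$ changes $D(R)$ by $O(1/N)$. It changes the expectation of the last two terms of $Z$ by at most $3/(Nk)$, and it changes $\beta_1(R)$ by at most $2/N$. By Fact 1, except with negligible probability,

$$|D(R)-D(\mathbf p)|\le\tau/10,\qquad|\beta_1(R)-\beta(\mathbf p)|\le0.1.\tag{3}$$

An i.i.d. sample of size $m$ is a random $m$-subset of such a pool, so the analysis of Section 3.2 applies to it.

**Completeness.** Let $\mathbf p\in\mathcal P$. If $D(\mathbf p)\ge\tau$, then (2) and (3) give $Z\ge0.8\tau$. If $\beta(\mathbf p)\ge1/2$, then (3) and Lemma 3.3(a) rule out a certificate. In both cases $\varphi=0$ except with negligible probability.

**Soundness.** Let $\mathbf p$ be ε-far from $\mathcal P$. Then $\beta(\mathbf p)<1/2$ and $D(\mathbf p)<\tau$. Marking an additional mass of $(\tau-D(\mathbf p))/W$ moves $\mathbf p$ into $\mathcal P$. This mass must be at least ε, so $D(\mathbf p)\le\tau/2$. By (2), (3) and Lemma 3.3(b), we have $\varphi=1$ with probability at least $1-2\rho^{3/2}$. Together with Proposition 3.4, this proves item 1.

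**The hard instances.** Under $\mathbf p_y$, every open line takes its true value, so there are no conflicts. The number of kept elements on a line is binomial with mean $(1-\eta)b$, which exceeds $\gamma h+1$ by at least $\eta b/2$. A line is therefore flagged with probability at most $e^{-\eta^2b/8}+b^2/n\le\tau/10$. In particular, $D_0(\mathbf p_y)\le\tau/10$, and a line fails to be rich with probability at most $\tau/\gamma^2$.

If $y$ has secret 1, then $\beta(\mathbf p_y)\ge1-k\tau/\gamma^2\ge1/2$, so $\mathbf p_y\in\mathcal P$.

If $y$ has secret 0, then $\beta(\mathbf p_y)=0$. Let $d_{\mathrm{TV}}(\mathbf p,\mathbf p_y)<\varepsilon$, and couple the two pools so that they differ in at most $Km\varepsilon$ entries in expectation. Then

$$D(\mathbf p)\le W\varepsilon+\frac{3Km\varepsilon}{Nk}+\frac\tau{10}=\frac\tau2+\frac\tau4+\frac\tau{10}<\tau,\qquad\beta(\mathbf p)\le\frac{2Km\varepsilon}N=\frac{k\tau}6<\frac12.$$

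Thus $\mathbf p\notin\mathcal P$, and $\mathbf p_y$ is ε-far from $\mathcal P$.

Every ε-tester for $\mathcal P$ therefore guesses the secret. Item 2 follows from Lemma 3.2, since $c^{k^2}$ equals 1 for $c=1$ and equals $\rho^{-2\log_Kc-o(1)}$ for $c>1$. □

## 4 A Matching Conversion

We now discard the notation of Section 3. Fix a $K$-strongly ρ-replicable tester, and let $f(S)$ be its rejection probability on the bag $S$. For a bag $T$, let $F(T)$ be the average of $f$ over the $m$-subsets of $T$, with $F(T)=0$ if $|T|<m$. If $T'$ is a uniformly random sub-bag of $T$ of any given size, then

$$\mathbb EF(T')\le F(T),\quad\text{with equality if }|T'|\ge m.\tag{4}$$

We first show that $F$ changes slowly on large bags.

**Lemma 4.1.** *Let $\lambda=\ln(1/\rho)\ge1$. If two pools differ in $j$ entries, their values of $F$ differ by at most $40\rho\sqrt{j\lambda}$. The same bound holds for deleting $j$ elements from a bag of size at least $Km+j$.*

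*Proof.* Strong replicability and Jensen's inequality give $\mathbb E|f(S)-F(R)|\le\rho$ for a random $m$-subset $S$ of any pool $R$.

Let $R$ be a random pool with independent entries, and let $R'$ be an independent copy. Let $I,I'$ be uniformly random disjoint $m$-sets of indices. The pairs $(R_I,R'_{I'})$ and $(R_I,R_{I'})$ have the same law, so

$$\mathbb E|F(R)-F(R')|\le2\rho+\mathbb E|f(R_I)-f(R_{I'})|\le4\rho.\tag{5}$$

Index the hybrids of the two given pools by $\{\pm1\}^j$, and restrict $F$ to a subcube of dimension $d$. Choose signs so that $X=\sum_i\pm x_i$ satisfies $\mathbb E[X(F-\mathbb EF)]=\sum_i|\mathbb E[x_iF]|$. Split this expectation at $|X|=2\sqrt{d\lambda}$. By (5), Hoeffding's inequality and Cauchy–Schwarz,

$$\sum_i|\mathbb E[x_iF]|\le8\rho\sqrt{d\lambda}+\sqrt{2d\rho^2}\le10\rho\sqrt{d\lambda}.$$

So some coordinate can be fixed, to either value, while moving the mean by at most $10\rho\sqrt{\lambda/d}$. Summing over $d\le j$ shows that every hybrid is within $20\rho\sqrt{j\lambda}$ of the overall mean. This proves the first claim.

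For the second, order the bag at random and take its first $Km$ elements, before and after the deletion. These two pools differ in at most $j$ elements. Now apply (4). □

**Remark 4.2.** The same use of disjoint subsets gives $\mathbb E|f(S)-\mathbb Ef|\le2\rho$ for an i.i.d. sample $S$. If the tester has error $1/3$, then thresholding $f$ at $1/2$ has error at most $12\rho$, with no additional samples.

The key step says that a set of measure $e^{-L}$ can be thinned to an almost unbiased random subset, after discarding polynomially many coordinates.

**Proposition 4.3.** *Fix $0<p<q<1$ and $a>\ln(1/p)/\ln(q/p)$. Let $L\ge1$, and let $A\subseteq\{0,1\}^n$ satisfy $\mu_q(A)\ge e^{-L}$. There are a set $J\subseteq[n]$ of size $O(L^a)$ and random sets $z\subseteq w$ such that:*

1. *$w\in A$ always;*
2. *the law of $z$ is within total variation distance $0.01$ of $\mu_p$ on the subsets of $[n]\setminus J$;*
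3. *the law of $(w,z)$ has relative entropy $O(L^a)$ with respect to the law in which $w\sim\mu_q$ and $z$ keeps each element of $w$ independently with probability $p/q$.*

The exponent comes from the following inequality, which is proved in Section A.

**Lemma 4.4.** *Fix $0<p<q<1$ and $1<\beta<\ln p/\ln q$. Let $y\subseteq x$ be random sets of densities $p$ and $q$, with different coordinates independent, and put $Tg(y)=\mathbb E[g(x)\mid y]$. For all sufficiently large $s$, all $n$ and all $g\ge0$,*

$$\|Tg\|_{L^{\beta s}(\mu_p)}\le\|g\|_{L^s(\mu_q)}.$$

*Proof of Proposition 4.3.* Put $\beta=a/(a-1)$, so that $1<\beta<\ln p/\ln q$. Choose $p<p'<q'<q$ with $\beta<\ln p'/\ln q'$. Let μ be the law of nested random sets $z\subseteq y\subseteq x\subseteq w$ of densities $p,p',q',q$, with different coordinates independent. All norms below refer to μ, and $Tg(y)=\mathbb E_\mu[g(x)\mid y]$.

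Apply Lemma 4.4 to $p',q'$ with a ratio slightly larger than β. This gives constants $2\le s_0<s$ and $r=\beta s$ such that $\|Tg\|_r\le\|g\|_{s_0}$ for all $g\ge0$. Write $r^*=r/(r-1)$.

**Step 1: An extremal measure on $A$.** Let $\alpha(x)=\mu(w\in A\mid x)$. Choose $g\ge0$ with $\|g\|_s=1$ to maximize $\Lambda=\|T(\alpha g)\|_r$. Testing the constant function shows that $\Lambda\ge e^{-L}$. Put

$$G=\alpha g,\qquad h=(TG/\Lambda)^{r-1},\qquad H(x)=\mathbb E_\mu[h(y)\mid x].$$

Then $\|h\|_{r^*}=1$. For every $u\ge0$ we have $\mathbb E_\mu[u\alpha H]\le\|T(\alpha u)\|_r\le\Lambda\|u\|_s$, with equality at $u=g$. The equality case of Hölder's inequality gives

$$\alpha H=\Lambda g^{s-1}.\tag{6}$$

Let ω be the probability measure on triples $(w,x,y)$ with density $\mathbf 1_A(w)g(x)h(y)/\Lambda$ with respect to μ. Its $x$-marginal has density $g^s$, and its $y$-marginal has density $h^{r^*}=(TG/\Lambda)^r$.

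Let $E,E_x,E_y$ be the relative entropies of ω and of these two marginals, with respect to μ. Then

$$\frac{E_x}{s_0}+\frac{E_y}{r^*}\le E=\frac{E_x}s+\frac{E_y}{r^*}+\ln\frac1\Lambda.$$

The inequality is Fact 4 applied to $g^{s/s_0}h$, whose μ-mean is at most $\|T(g^{s/s_0})\|_r\le1$. Since $s_0<s$, we get $E_x=O(L)$. Since $E_y\le E$, we then get

$$E=O(L).\tag{7}$$

**Step 2: $G$ rarely drops.** Fix $\gamma\in(0,1)$ with $p'(1-\gamma)^{2r+1}\ge p$. Let

$$D_i=\{x:\ i\notin x,\ G(x\cup i)<(1-\gamma)G(x)\},\qquad\delta_i=\omega(x\in D_i).$$

We claim that $\sum_i\delta_i=O(L)$. By (6), $G$ is proportional to $\alpha^{s/(s-1)}H^{1/(s-1)}$, and these exponents sum to at most 3. So every $x\in D_i$ with $\omega(x)>0$ falls into one of two cases.

*Case 1: $\alpha(x\cup i)<(1-\gamma/3)\alpha(x)$.* We have

$$\omega(i\in w\mid x)=\mu(i\in w\mid x)\,\frac{\alpha(x\cup i)}{\alpha(x)}.$$

The two conditional probabilities therefore differ by at least a positive constant. By Fact 4, the number of such $i$ is at most a constant times the relative entropy of $w$ given $x$. Its mean is $O(L)$, by (7) and the chain rule.

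*Case 2: Case 1 fails and $H(x\cup i)<(1-\gamma/3)H(x)$.* Put $x'=x\cup i$ and $\kappa=1-p'/q'=\mu(i\notin y\mid x')$. Then

$$\omega(i\notin y\mid x')=\kappa H(x)/H(x'),$$

which exceeds κ by at least a positive constant. Also $H(x')\ge\kappa H(x)$, so (6) and the failure of Case 1 give $\omega(x)=O(\omega(x'))$. Charge the pair $(x,i)$ to $(x',i)$. The total contribution is $O(L)$, by Fact 4 applied to $y$ given $x'$, and by (7).

This proves the claim.

**Step 3: $TG$ drops much more rarely.** Test the maximality of $g$ against $g\mathbf 1_{D_i}$. This gives $\|T(G\mathbf 1_{D_i})\|_r\le\Lambda\delta_i^{1/s}$, which is equivalent to

$$\mathbb E_\omega\bigl[\omega(D_i\mid y)^r\bigr]\le\delta_i^\beta.\tag{8}$$

For $i\notin y$ with $TG(y)>0$, the definition of $D_i$ gives

$$TG(y\cup i)=\mathbb E_\mu[G(x\cup i)\mid y]\ge(1-\gamma)\bigl(1-\omega(D_i\mid y)\bigr)TG(y).$$

Let $B_i$ be the event $TG(y\cup i)<(1-\gamma)^2TG(y\setminus i)$, which does not depend on coordinate $i$. On $B_i\cap\{i\notin y\}$ we must have $\omega(D_i\mid y)>\gamma$. By (8), this part of $B_i$ has ω-probability at most $\gamma^{-r}\delta_i^\beta$. On $B_i$ the density is smaller at $y\cup i$ than at $y\setminus i$, so $\omega(B_i)=O(\delta_i^\beta)$.

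Outside $B_i$, the conditional probability that $i\in y$, given all other coordinates of $y$, is at least $p'(1-\gamma)^{2r}$. Put $P_i=\omega(i\in y\mid y_1,\dots,y_{i-1})$. By the choice of γ, the inequality $P_i<p$ implies $\omega(B_i\mid y_1,\dots,y_{i-1})>\gamma$. Markov's inequality now gives

$$\omega(P_i<p)=O(\delta_i^\beta).\tag{9}$$

**Step 4: Thinning.** Let $J=\{i:\delta_i\ge(CL)^{-1/(\beta-1)}\}$ for a large constant $C$. By Step 2, $|J|=O(L^{\beta/(\beta-1)})=O(L^a)$. By (9),

$$\sum_{i\notin J}\omega(P_i<p)\le\frac{O(1)}{CL}\sum_i\delta_i\le0.01.$$

Generate $y$ sequentially from independent uniform $U_i\in[0,1]$, putting $i\in y$ when $U_i\le P_i$. Set $z=\{i\notin J:U_i\le\min(p,P_i)\}$, and draw $(w,x)$ from $\omega(\cdot\mid y)$. Item 1 holds by construction. With probability at least $0.99$ we have $z=\{i\notin J:U_i\le p\}$, which gives item 2.

Given $y$, the set $z$ keeps each $i\in y\setminus J$ independently with probability $\min(1,p/P_i)$. Under μ it would keep $i$ with probability $p/p'$. The relative entropy between these two choices is $O((P_i-p')^2)$, and each $i\in J$ contributes $O(1)$. By Pinsker's inequality and the chain rule, $\sum_i\mathbb E(P_i-p')^2\le E_y$. The total relative entropy is therefore at most $E+O(E_y+|J|)=O(L^a)$, which gives item 3. □

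We can now analyze the conversion. Like the conversion of [9], it thresholds the subsample average $F$, but its threshold is exponentially small.

*Proof of Theorem 1.4.* Assume that the completeness error is the one bounded by $\exp(-\rho^{-2})$. The other case follows by exchanging acceptance and rejection. Let $\zeta=\exp(-\rho^{-2}/4)$ and $M=\lfloor cm\rfloor$. The new tester draws a bag $T$ of $M$ samples and rejects if $F(T)>\zeta^3$. By Markov's inequality, its completeness error is at most $\zeta\le\exp(-\rho^{-t})$.

Put $L=\rho^{-t}$. Suppose, for a contradiction, that some ε-far $\mathbf p$ is accepted with probability at least $e^{-L}$. We will find a bag on which $F$ is large, but on which deleting a few elements makes $F$ small.

**Parameters.** Since $t<2\log_Kc$, we can fix $\eta>0$ and $a$ such that

$$p=\frac1K<q=\frac{(1-\eta)^2c}{(1+2\eta)K},\qquad\frac{\ln(1/p)}{\ln(q/p)}<a<\frac2t.$$

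Correctness gives a pool with $F\le1/3$ and a pool with $F\ge2/3$. Lemma 4.1 then forces $m=\Omega(\rho^{-2}/\ln(1/\rho))$. In particular, $m$ is large and $L^a=o(m)$. Let $n=\lfloor(1+2\eta)Km\rfloor$.

**Choosing the bag.** Draw $R\sim\mathbf p^{\otimes n}$. Form $R'$ by keeping the entries in a random set $x\sim\mu_{1-\eta}$ and resampling the rest. Since $\mathbb EF(R)\ge2/3$, we have $\Pr[F(R)\ge1/2]\ge1/3$.

Fix $I\subseteq[n]$ with $|I|\le M$, and extend it to a set $I^+$ of size $M$. By Fact 3,

$$\Pr[F(R)\ge1/2,\ F(R'_{I^+})\le\zeta^3]\ge e^{-O(L)}.$$

Given $x$ and the bag $R'_{I^+}$, the bag $R_{I\cap x}=R'_{I\cap x}$ is a uniformly random sub-bag of its size. By (4) and Markov's inequality,

$$\Pr[F(R'_{I^+})\le\zeta^3,\ F(R_{I\cap x})>\zeta^2]\le\zeta.$$

Since $L=o(\rho^{-2})$, subtracting gives

$$\Pr[F(R)\ge1/2,\ F(R_{I\cap x})\le\zeta^2]\ge e^{-O(L)}.$$

Now average over $I\sim\mu_{q/(1-\eta)}$, which has size at most $M$ with probability at least $1/2$. The set $I\cap x$ has law $\mu_q$ and is independent of $R$. So there is a fixed $R$ with $F(R)\ge1/2$ for which

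$$A=\{w:F(R_w)\le\zeta^2\}$$

satisfies $\mu_q(A)\ge e^{-O(L)}$.

**Deleting a few elements.** Apply Proposition 4.3 to $A$, obtaining $J$, $w$ and $z$. Under the reference law in item 3, the event $\{w\in A,\ F(R_z)>\zeta\}$ has probability at most ζ, by (4). By Fact 4, its probability under our law is $O(L^a\rho^2)=o(1)$. Since $w\in A$ always, $\mathbb EF(R_z)=o(1)$.

On the other hand, $|J|=o(m)$, so a $\mu_p$-random subset of $[n]\setminus J$ has at least $m$ elements with probability $1-o(1)$. Item 2 and (4) then give $F(R_{[n]\setminus J})\le0.01+o(1)$. But Lemma 4.1 gives

$$|F(R)-F(R_{[n]\setminus J})|=O\bigl(\rho\sqrt{L^a\ln(1/\rho)}\bigr)=o(1).$$

This contradicts $F(R)\ge1/2$. □

**Conclusion.** The factor 2 in the conversion of [9] cannot be reduced, and it reflects the size of the pool in the definition. With pools of size $Km$, a budget of $cm$ samples with $1<c<K$ supports at most the exponent $2\log_Kc$. This exponent is attained when one of the two errors is at most $\exp(-\rho^{-2})$. It remains open whether it is attained for all two-sided testers, and whether it can be attained with polynomially many calls to the given tester.

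## A Omitted Proof of Section 4

*Proof of Lemma 4.4.* Since $\beta s\ge s$, the inequality tensorizes by Minkowski's inequality. It therefore suffices to take $n=1$.

Define κ by $1-\kappa=(1-q)/(1-p)$. Then $Tg(1)=g(1)$ and $Tg(0)=\kappa g(1)+(1-\kappa)g(0)$. By scaling and continuity, we may assume that $g(1)=1$. Put $u=g(0)^s$ and

$$M_s(u)=\bigl(\kappa+(1-\kappa)u^{1/s}\bigr)^s,\qquad Q_\beta(v)=\bigl(p+(1-p)v^\beta\bigr)^{1/\beta}.$$

We must show that

$$\Delta_s(u):=q+(1-q)u-Q_\beta(M_s(u))\ge0\qquad\text{for all }u\ge0.$$

As $s\to\infty$, the power mean $M_s(u)$ decreases to $M_\infty(u)=u^{1-\kappa}$.

**The limiting inequality.** Let $\beta_0=\ln p/\ln q$ and $d=\beta_0(1-\kappa)$. Bernoulli's inequality gives $1<d<\beta_0$. Consider

$$\Phi(u)=(q+(1-q)u)^{\beta_0}-p-(1-p)u^d.$$

We have $\Phi(0)=\Phi(1)=0$, and $\Phi'(u)$ has the sign of

$$\chi(u)=q+(1-q)u-u^{(d-1)/(\beta_0-1)}.$$

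The function χ is strictly convex, positive at 0, and zero at 1. It must be negative somewhere in $(0,1)$, because $\Phi(0)=\Phi(1)$. Hence Φ first rises, then falls to zero at 1, and then rises again. So $\Phi\ge0$, that is,

$$Q_{\beta_0}(u^{1-\kappa})\le q+(1-q)u.$$

Now $Q_\beta(v)<Q_{\beta_0}(v)$ for $v\ne1$. Also $Q_\beta'(1)=1-p$ and $Q_\beta''(1)=(\beta-1)p(1-p)$, and likewise for $\beta_0$. It follows that $\Delta_\infty(u)>0$ for $u\ne1$, and that $\Delta_\infty''(1)>0$.

**Finite $s$.** We treat three ranges of $u$.

*Near 1.* For every $s$ we have $\Delta_s(1)=\Delta_s'(1)=0$. Moreover $\Delta_s\to\Delta_\infty$ in $C^2$ near 1. So $\Delta_s\ge0$ on a fixed open neighborhood of 1, for all large $s$.

*Large $u$.* Fix $s_1$ with $(1-\kappa)^{s_1}<1-q$. Since $M_{s_1}(u)/u\to(1-\kappa)^{s_1}$, there is $u_1$ such that $M_s(u)\le(1-q)u$ for all $u\ge u_1$ and $s\ge s_1$. As $Q_\beta(v)\le\max(1,v)$, we get $\Delta_s\ge0$ in this range, provided that $u_1\ge1$.

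*The remaining range.* What is left is a compact set on which $\Delta_\infty>0$. On it, $\Delta_s\to\Delta_\infty$ uniformly by Dini's theorem, so $\Delta_s>0$ for all large $s$. □
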